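# Inference for the panel ARMA–GARCH model under strong cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the panel ARMA–GARCH model with fixed effects in mean and variance when $N=O(T)$ and the innovations are i.i.d. over time but may be strongly dependent across units. No factor, sparsity or spatial structure is imposed. We require eight moments of the innovations, more than four moments of the disturbances, a kurtosis bound and a non-redundancy condition. The last two hold for Gaussian innovations, and for Student innovations with more than eight degrees of freedom, under any correlation matrix whose smallest eigenvalue is bounded away from zero. We construct an estimator that is asymptotically normal and correctly centered after studentization. Its rate is $(NT)^{-1/2}$ for every common parameter but one. The exception is the scale of the ARCH coefficients, and with it the volatility persistence. Its rate is $(N_*T)^{-1/2}$, where $N_*$ is an explicit effective number of units that can stay bounded as $N$ grows. This second rate is locally minimax at every admissible innovation law, and the first is locally minimax at every admissible Gaussian or Student law.

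## 1 Introduction

GARCH parameters are hard to estimate from one short series, and a panel model addresses this by letting many series share them. In the simplest case,
$$y_{it}=\mu_i+u_{it},\qquad u_{it}=\sqrt{h_{it}}\,\epsilon_{it},\qquad h_{it}=\varpi_i+\tau u_{i,t-1}^2+\nu h_{i,t-1},\tag{1.1}$$
for $i=1,\dots,N$ and $t=1,\dots,T$, with fixed effects $\mu_i$ and $\varpi_i$. Su and Zhu (2024) add regressors and general ARMA and GARCH orders. For $N=O(T)$, they obtain the rate $(NT)^{-1/2}$ and correct the incidental parameter bias. Their innovations are independent across $i$. Asset returns and national price indices, however, are exposed to common shocks. A pooled score is an unweighted sum over units, so a pervasive shock typically raises its variance to order $N^2T$ and leaves only the single-series rate. How much of the gain from pooling can be recovered?

Two lines of work are related to this question. The first allows dependence among GARCH series. The constant correlation model of Bollerslev (1990) has a complete theory for fixed $N$ (Ling and McAleer, 2003). The composite likelihood of Pakel, Shephard and Sheppard (2011) permits dependence but does not remove its effect on the rate. Barigozzi and D'Innocenzo (2026) give a large-$N$ theory under a factor structure. The second line concerns linear panels. There one can adjust the standard errors (Driscoll and Kraay, 1998), or regain precision by generalized least squares under weak correlation (Bai, Choi and Liao, 2021) or a factor structure (Avarucci and Zaffaroni, 2019). To our knowledge, the attainable rates for a large GARCH panel with unstructured dependence have not been determined.

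We determine them for $N=O(T)$, under the conditions of Sections 3 and 4.1. There are three contributions.

First, we construct an estimator with rate $(NT)^{-1/2}$ for the regression and ARMA coefficients, the coefficients of lagged variances, and the ratios of the ARCH coefficients. Its studentized limit is standard normal without bias correction. The correlation matrix may have any number of large eigenvalues, and it need not be consistently estimable in operator norm.

Second, we show that the one remaining parameter, the scale of the ARCH coefficients, behaves differently. Its rate is $(N_*T)^{-1/2}$, where $N_*$ is defined in (3.1). The estimator attains this rate without knowing $N_*$. For Gaussian innovations with correlation matrix $R$, we have $N_*=\frac12 l_N'(R\circ R)^{-1}l_N$. This is bounded under a fixed positive equicorrelation, but it has order $N$ under one strong factor with dispersed loadings.

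Third, we prove matching lower bounds. The bound for the ARCH scale holds at every admissible innovation law, and the bound for the other parameters holds at every admissible Gaussian or Student law. For example, take (1.1) with equicorrelated Gaussian innovations and $N=T$. Then $\nu$ can be estimated at rate $T^{-1}$, while no method improves on $T^{-1/2}$ for $\tau$ or $\tau+\nu$.

Section 2 gives the model and the estimator. Section 3 describes the dependence conditions and $N_*$. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L_p$-norm, $\circ$ for the entrywise product, and $l_N$ for a vector of ones. Symmetric matrices are compared in the positive semidefinite order. The positive constants $c,C$ may change between lines and do not depend on $i,t,N,T$.

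## 2 The model and the estimator

### 2.1 The model

Let $B$ be the lag operator. The model is
$$\phi(B)y_{it}=\mu_i+x_{it}'\beta+\psi(B)u_{it},\qquad u_{it}=\sqrt{h_{it}}\,\epsilon_{it},\qquad \nu(B)h_{it}=\varpi_i+\tau(B)u_{it}^2,\tag{2.1}$$
where
$$\phi(z)=1-\sum_{p=1}^P\phi_pz^p,\quad \psi(z)=1+\sum_{q=1}^Q\psi_qz^q,\quad \tau(z)=\sum_{l=1}^L\tau_lz^l,\quad \nu(z)=1-\sum_{k=1}^K\nu_kz^k,$$
and $L\ge1$. The vectors $\epsilon_t=(\epsilon_{1t},\dots,\epsilon_{Nt})'$ are i.i.d. over $t$, with ${\rm E}\epsilon_{it}=0$ and ${\rm E}\epsilon_{it}^2=1$. Their law is unknown, and its marginals may differ.

As in the adaptive estimation of a single series (Drost and Klaassen, 1997), we separate a scale from the other parameters:
$$\kappa=\tau_1,\qquad \vartheta=(\beta',\phi_1,\dots,\phi_P,\psi_1,\dots,\psi_Q,\tau_2/\tau_1,\dots,\tau_L/\tau_1,\nu_1,\dots,\nu_K)'.$$
Let $\theta=(\vartheta',\kappa)'$, and mark true values with a subscript $0$. Put
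$$\pi_\vartheta(z)=\frac{\tau(z)}{\kappa\,\nu(z)}=\sum_{j\ge1}\pi_jz^j,\qquad a_i=\frac{\mu_i}{\psi_0(1)},\qquad \gamma_i=\frac{\varpi_i}{\kappa_0\nu_0(1)}.$$
Then $\pi_1=1$, and the stationary solution satisfies $h_{it}=\kappa_0\{\gamma_i+\pi_{\vartheta_0}(B)u_{it}^2\}$.

### 2.2 The estimation method

Divide the dates into four consecutive blocks $j=0,1,2,3$, each a fixed positive fraction of the sample. Drop the first $\ell=\lceil\log^2T\rceil$ dates of each block, and let $\mathbb A_j$ be the average over the remaining $n_j$ dates of block $j$. With pre-sample values set to zero, define
$$v_{it}(\vartheta)=\psi(B)^{-1}\{\phi(B)y_{it}-x_{it}'\beta\},\qquad e_{it}=v_{it}(\vartheta)-a,\qquad g_{it}=\gamma+\pi_\vartheta(B)e_{it}^2 .$$

**Starting values.** Minimize $\mathbb A_0\{\log(\kappa g_{1t})+e_{1t}^2/(\kappa g_{1t})\}$ over $(a,\gamma,\theta)\in\Gamma\times\Theta$, and let $\tilde\theta$ be the $\theta$-part of the minimizer. This is the quasi-maximum likelihood estimator for one series. Any other $\sqrt T$-consistent estimator from block 0 can replace it. Set
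$$\tilde a_i=\mathbb A_0v_{it}(\tilde\vartheta),\qquad \tilde\gamma_i=\{\tilde\kappa^{-1}-\pi_{\tilde\vartheta}(1)\}\,\mathbb A_0\{v_{it}(\tilde\vartheta)-\tilde a_i\}^2 .$$
From now on $e_{it}$ and $g_{it}$ use $(a,\gamma)=(\tilde a_i,\tilde\gamma_i)$, and $\partial$ denotes the derivative in $\vartheta$.

**Residuals.** Define
$$r_{it}(\vartheta)=\begin{pmatrix}e_{it}/\sqrt{g_{it}}\\ e_{it}^2/g_{it}\end{pmatrix},\quad
D_{it}(\vartheta)=\begin{pmatrix}g_{it}^{-1/2}&0&0\\0&g_{it}^{-1}&g_{it}^{-1}\pi_\vartheta(B)e_{it}\end{pmatrix},\quad
G_{it}(\theta)=\begin{pmatrix}-\partial e_{it}'/\sqrt{g_{it}}\\ \kappa\,\partial g_{it}'/g_{it}\end{pmatrix}.$$
Stack $r_{it}$ and $G_{it}$ over $i$ into $r_t$ and $G_t$, and let $D_t$ be block diagonal with blocks $D_{it}$. With $\iota=l_N\otimes(0,1)'$, $\alpha\in\mathbb R^{3N}$ and $\eta=(\alpha',\vartheta',\kappa)'$, let
$$\rho_t(\eta)=r_t(\vartheta)-D_t(\vartheta)\alpha-\kappa\iota .$$

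The vector $\alpha$ absorbs the errors in the estimated fixed effects exactly. To see this, put $d_i=a_i-\tilde a_i$ and
$$\alpha_{0i}=\big(d_i,\ \ \kappa_0(\gamma_i-\tilde\gamma_i)+d_i^2\{1+\kappa_0\pi_{\vartheta_0}(1)\},\ \ -2\kappa_0d_i\big)'.$$
For the stationary solution with untruncated filters, $e_{it}=u_{it}+d_i$ at $\vartheta_0$. Substituting $u=e-d_i$ in $h_{it}$ gives
$$\rho_{it}(\eta_0)=\Lambda_{it}\xi_{it},\qquad \xi_{it}=\begin{pmatrix}\epsilon_{it}\\ \epsilon_{it}^2-1\end{pmatrix},\qquad
\Lambda_{it}=\begin{pmatrix}\sqrt{h_{it}/g_{it}}&0\\ 2d_i\sqrt{h_{it}}/g_{it}&h_{it}/g_{it}\end{pmatrix}.\tag{2.2}$$
Thus $\rho_t(\eta_0)$ is a martingale difference after block 0.

**Two weighted steps.** Let $\eta^{(0)}=(0',\tilde\theta')'$ and
$$W=\{I+\mathbb A_0\,\rho_t(\eta^{(0)})\rho_t(\eta^{(0)})'\}^{-1},\qquad X_t=[D_t(\tilde\vartheta),\,G_t(\tilde\theta),\,\iota],\qquad \hat H=\mathbb A_1X_t'WX_t .$$
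Compute
$$\eta^{(k)}=\eta^{(k-1)}+\hat H^{-1}\mathbb A_{k+1}X_t'W\rho_t(\eta^{(k-1)}),\qquad k=1,2.\tag{2.3}$$
The estimator $\hat\theta=(\hat\vartheta',\hat\kappa)'$ is the $\theta$-part of $\eta^{(2)}$. Its variance estimator is $\hat\Omega=n_3^{-1}\mathbb A_3s_ts_t'$, where $s_t$ is the $\theta$-part of $\hat H^{-1}X_t'W\rho_t(\eta^{(1)})$. These quantities are well defined with probability tending to one, and may be set arbitrarily otherwise.

The use of separate subsamples to remove second-order terms follows Newey and Robins (2018). See Bonhomme, Jochmans and Weidner (2024) for sample splitting in panels.

## 3 The effective number of units

Stack the $\xi_{it}$ into $\xi_t\in\mathbb R^{2N}$, and let $\Sigma={\rm Var}(\xi_t)$. The dependence across units is restricted only by the following two conditions.

**Condition 1.** $\|b'\xi_t\|_4\le C\|b'\xi_t\|_2$ for all $b\in\mathbb R^{2N}$.

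**Condition 2.** ${\rm Var}(\xi_{it})\ge cI_2$ for all $i$. For all square-integrable $f_1,\dots,f_N$,
$${\rm Var}\Big\{\sum_if_i(\epsilon_{it})\Big\}\ge c\sum_i{\rm Var}\{f_i(\epsilon_{it})\}.$$

Condition 1 bounds the kurtosis of linear combinations. Condition 2 says that no unit is redundant. Some such condition is necessary, since $N$ copies of one series carry the information of one. Neither condition bounds the largest eigenvalue of $\Sigma$.

The *effective number of units* is
$$N_*=\iota'\Sigma^{-1}\iota .\tag{3.1}$$
Equivalently, $1/N_*$ is the smallest variance of $\sum_i(b_{1i}\epsilon_{it}+b_{2i}\epsilon_{it}^2)$ subject to $\sum_ib_{2i}=1$. Condition 2 gives $\Sigma\ge cI$. With bounded fourth moments, it follows that $c\le N_*\le CN$, and that $N_*$ has order $N$ for independent units.

**Proposition 3.1.** *Let $R$ be any correlation matrix with $R\ge cI$, and let $N_R=l_N'(R\circ R)^{-1}l_N$.*

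*(i) If $\epsilon_t\sim N(0,R)$, Conditions 1–2 hold and $N_*=N_R/2$.*

*(ii) If $\epsilon_t$ is multivariate Student with covariance $R$ and a fixed number $\upsilon>8$ of degrees of freedom, Conditions 1–2 hold and*
$$\frac1{N_*}=\frac{2}{\upsilon-4}+\frac{2(\upsilon-2)}{(\upsilon-4)N_R}.$$

**Remark 1.** If all correlations equal $r\in(0,1)$, then $N_R=N/\{1+(N-1)r^2\}<r^{-2}$. If $R_{ij}=\lambda_i\lambda_j$ for $i\ne j$, with $|\lambda_i|\le1-c$, then
$$N_R=\min_z\Big\{z^2+\sum_i\frac{(1-z\lambda_i^2)^2}{1-\lambda_i^4}\Big\}.$$
This has order $N$ whenever the cross-sectional variance of $\lambda_i^2$ is bounded away from zero. For Student innovations, $N_*<(\upsilon-4)/2$ even if $R=I$. Hence the strength of the correlation alone does not determine $N_*$.

## 4 The asymptotics of the proposed estimator

### 4.1 The assumptions

The true parameters and all laws may change with $(N,T)$, subject to the following assumptions.

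**Assumption 4.1.** (i) $\Theta$ is compact. On $\Theta$, the polynomials $\phi$ and $\psi$ have no zeros in $|z|\le1$, all $\tau_l$ and $\nu_k$ are positive, and $\sum_k\nu_k<1$.

(ii) $\theta_0$ lies in a fixed compact subset of the interior of $\Theta$. On this subset, $\phi$ and $\psi$ are coprime with degrees $P$ and $Q$, and $\tau$ and $\nu$ are coprime.

(iii) $\Gamma\subset\mathbb R\times(0,\infty)$ is a compact rectangle, and all $(a_i,\gamma_i)$ lie in a fixed compact subset of its interior.

(iv) The pre-sample values of $y$, $u$ and $h\ge0$ are independent of $\{(\epsilon_t,x_t)\}_{t\ge1}$ and satisfy ${\rm E}(y^4+u^4+h^2)\le C$.

**Assumption 4.2.** (i) ${\rm E}\epsilon_{it}^8\le C$. For some fixed $m\in(4,8]$, $\sum_j\|\tau_{0j}\epsilon_{it}^2+\nu_{0j}\|_{m/2}\le1-c$, where absent coefficients are zero.

(ii) The regressors $x_t=(x_{1t}',\dots,x_{Nt}')'$, if any, are i.i.d. over $t$ and independent of the innovations. They satisfy $\|x_{it}\|_m\le C$, ${\rm Var}(x_{it})\ge cI$, and the displayed inequality in Condition 2 with $x_{it}$ in place of $\epsilon_{it}$.

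**Assumption 4.3.** $T\to\infty$ and $1\le N\le CT$.

Assumption 4.1 contains the usual identification conditions and does not require stationary initial values. Assumption 4.2(i) gives the stationary $u_{it}$ a finite $m$th moment. For GARCH(1,1), its second part is the standard condition for that moment. Assumption 4.3 allows $N>T$.

### 4.2 The rates and the limit distribution

Let $S_\theta={\rm diag}(\sqrt N I,\sqrt{N_*})$, partitioned like $\theta$. Let $\hat\Omega^{1/2}$ be the lower triangular Cholesky factor of $\hat\Omega$.

**Theorem 4.1.** *Under Conditions 1–2 and Assumptions 4.1–4.3,*
$$\hat\vartheta-\vartheta_0=O_p\{(NT)^{-1/2}\},\qquad \hat\kappa-\kappa_0=O_p\{(N_*T)^{-1/2}\},$$
*and*
$$\hat\Omega^{-1/2}(\hat\theta-\theta_0)\stackrel{d}{\longrightarrow}N(0,I).$$
*Moreover, $TS_\theta\hat\Omega S_\theta$ and its inverse are $O_p(1)$.*

**Corollary 4.1.** *Under the same conditions, the Wald intervals for each coordinate of $\vartheta$, for each $\tau_l$, and for the persistence $\sum_l\tau_l+\sum_k\nu_k$ have asymptotically correct coverage. Their lengths have order $(NT)^{-1/2}$ in the first case and $(N_*T)^{-1/2}$ in the other two.*

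**Remark 2.** When $N$ is proportional to $T$, the matrix $W^{-1}$ is a poor estimate of the residual covariance. The proof mainly uses a one-sided comparison: that covariance is at most a bounded multiple of $W^{-1}$. The weighting does not remove the signal for $\vartheta$, because $G_t$ has idiosyncratic variation. The signal for $\kappa$ is the constant vector $\iota$, which a common shock can imitate. This explains the two rates.

### 4.3 The optimality of the rates

**Theorem 4.2.** *Let $\mathsf P$ be the law of the data under Conditions 1–2 and Assumptions 4.1–4.2, with $N$ arbitrary. There is $c_0>0$ such that the following hold for all large $T$.*

*(i) There is a model $\mathsf P'$ with parameters $\vartheta_0$ and $\kappa_0(1+c_0/\sqrt{N_*T})$ at total variation distance at most $1/2$ from $\mathsf P$. If $\epsilon_t$ is Gaussian, the innovations of $\mathsf P'$ can be taken Gaussian.*

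*(ii) Let $\epsilon_t$ be as in Proposition 3.1, and let $s$ be any unit vector. The model $\mathsf P'$ obtained by changing only $\vartheta_0$, to $\vartheta_0+c_0s/\sqrt{NT}$, is at total variation distance at most $1/2$ from $\mathsf P$.*

*In both cases, $\mathsf P'$ satisfies the same conditions as $\mathsf P$, with slightly relaxed constants and compact subsets.*

Consequently, under $\mathsf P$ or under $\mathsf P'$, any estimator misses its target by at least half the separation with probability at least $1/4$. This is the sense in which the rates of Theorem 4.1 are locally minimax. Part (i) also applies to every $\tau_l$ and to the persistence.

## 5 Conclusion

Under the stated conditions and $N=O(T)$, unstructured cross-sectional dependence can slow the attainable rate in only one direction, the scale of the ARCH coefficients. The loss there is measured by $N_*/N$, and a single estimator adapts to it while giving centered normal inference.

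The optimality concerns rates and not constants, since the estimator splits the sample. When $N/T\to\infty$, Theorem 4.1 applied to any $T$ units gives the rate $T^{-1}$ for $\vartheta$. We do not know whether that rate is optimal.

## Appendix: Proofs

### A.1 Preliminary facts

**Reduction to independent stationary blocks.** Consider two solutions of (2.1) driven by the same $(\epsilon_t,x_t)$ after some date, starting from states with bounded ${\rm E}(y^2+u^2+h)$. Since $\sum\tau_{0l}+\sum\nu_{0k}\le1-c$, the quantity ${\rm E}|h_{it}-h_{it}'|$ decays geometrically. So does ${\rm E}(u_{it}-u_{it}')^2\le{\rm E}|h_{it}-h_{it}'|$. All our filters have geometrically decaying coefficients, and $g_{it}\ge\gamma$. After $\ell$ steps, the two versions of $e_{it}$, $g_{it}$ and their first two derivatives therefore differ by $O_p(T^{-A})$ for every $A$. This holds uniformly in $i$, $t$ and the parameters in $\Gamma\times\Theta$, whether or not the filters are truncated.

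We keep $\tilde\theta$ and replace the data of each block by a stationary solution, driven by that block's $(\epsilon_t,x_t)$ and a fresh independent past. Filters are applied to the whole past of that solution. The estimator is a finite composition of smooth maps whose derivatives are polynomially bounded in $T$ in probability. Here we use $\|W\|\le1$, and also $\|\hat H^{-1}\|=O_p(1)$, which Lemma A.4 gives for the replaced data. Hence $\hat\theta$ and $\hat\Omega$ change by $O_p(T^{-A})$ for every $A$. In Sections A.1–A.4, the four blocks are thus independent and stationary. Within a block, $\mathcal F_t$ is generated by $(\epsilon_s,x_{s+1})$, $s\le t$.

The same argument has a second use. For each $t$, replace the inputs dated before $t-\ell$ by fresh copies. This turns any of the processes below into an $\ell$-dependent process with the same marginal law, at a uniform cost of $O_p(T^{-A})$.

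**Envelopes.** Minkowski's inequality and Assumption 4.2 give $\|u_{it}\|_m\le C$. For $\varrho<1$ close enough to one, let
$$Y_{it}=1+|x_{it}|+\sum_{j\ge1}\varrho^j(|u_{i,t-j}|+|x_{i,t-j}|).$$
Then $Y_{it}$ is $\mathcal F_{t-1}$-measurable, $\|Y_{it}\|_m\le C$, and $\max_{i,t}Y_{it}=O_p(T^{2/m})$, where $2/m<1/2$.

On $\Gamma\times\Theta$ we have $|e_{it}-u_{it}|+|\partial e_{it}|+|\partial^2e_{it}|\le CY_{it}$. Hence, for $j\ge1$, $e_{i,t-j}$ and its derivatives are bounded by $C\varrho^{-j}Y_{it}$. Also, $\pi_j$ is a polynomial of degree at most $j$ in positive parameters, with nonnegative coefficients, so $|\partial^k\pi_j|\le Cj^k\pi_j$. The Cauchy–Schwarz inequality now gives
$$|\pi_\vartheta(B)e_{it}|\le C\sqrt{g_{it}},\qquad |\partial g_{it}|\le C\sqrt{g_{it}}\,Y_{it},\qquad |\partial^2g_{it}|\le CY_{it}^2 .$$
Since $g_{it}\ge c$,
$$\|D_{it}\|\le C,\qquad \|\partial D_{it}\|+\|G_{it}\|\le CY_{it},\qquad \|\partial G_{it}\|\le CY_{it}^2.\tag{A.1}$$

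Let $\Delta_i=|d_i|+|\tilde\gamma_i-\gamma_i|$ and $\Lambda_0={\rm diag}(\sqrt{\kappa_0},\kappa_0)$, and suppose that $(\tilde a_i,\tilde\gamma_i)\in\Gamma$. Minkowski's inequality gives $|\sqrt{g_{it}(\vartheta_0)}-\sqrt{h_{it}/\kappa_0}|\le C\Delta_i$. Thus
$$\|\Lambda_{it}-\Lambda_0\|+|\alpha_{0i}|\le C\Delta_i.\tag{A.2}$$
If $\vartheta$ is near $\vartheta_0$ and $|\vartheta-\vartheta_0|Y_{it}\le1$, then $g_{it}(\vartheta)\ge cg_{it}(\vartheta_0)$ and $|e_{it}|\le|u_{it}|+C$. In that case,
$$\|\partial^kr_{it}(\vartheta)\|\le C(1+\epsilon_{it}^2)Y_{it}^k,\qquad k=0,1,2.\tag{A.3}$$

**Limit models.** Take any sequence of units. Along a subsequence, $\theta_0$, the fixed effects, and the marginal laws of $\epsilon_{it}$ and $x_{it}$ converge. Couple the inputs so that they converge in $L_2$. The recursion for $h$ then gives convergence of $h_{it}$ in $L_1$ and of $u_{it}$ in $L_2$. So $e_{it}$, $g_{it}$ and their derivatives converge in probability, uniformly in the parameters. In the resulting *limit model*, ${\rm Var}(x_t)$ and ${\rm Var}\{(\epsilon_t,\epsilon_t^2)'\}$ are nonsingular. In particular, $\epsilon_t$ has at least three support points.

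### A.2 Identification and the starting values

**Lemma A.1.** *In a limit model, evaluate $D_t$ and $G_t$ at the true $(a,\gamma,\theta)$. If $D_t\alpha+G_ts$ is almost surely constant, then $\alpha=0$ and $s=0$.*

*Consequently, if $D_{it}$ and $G_{it}$ are evaluated at nonrandom points uniformly within $o(1)$ of the true values, then for large $T$ and all $i,\alpha,s$,*
$${\rm tr}\,{\rm Var}(D_{it}\alpha+G_{it}s)\ge c(|\alpha|^2+|s|^2).$$

*Proof.* A dot denotes the derivative in direction $s$. The hypothesis says that, for constants $k_1,k_2$,
$$\alpha_1-\dot e_t=k_1\sqrt{g_t},\qquad \alpha_2+\alpha_3\pi(B)u_t+\kappa\dot g_t=k_2g_t.$$
Condition on all inputs except $\epsilon_{t-1}$. Then $\dot e_t$ is affine in $u_{t-1}$, whereas $\sqrt{g_t}=(A+u_{t-1}^2)^{1/2}$ with $A>0$ is strictly convex. Three support points force $k_1=0$.

Hence $\dot\phi(B)y_t-x_t'\dot\beta-\dot\psi(B)u_t$ is constant. As $x_t$ is independent of the other terms, $\dot\beta=0$. Apply $\phi(B)$, and use that $u$ is a white noise independent of $x$. This gives $\dot\phi\psi=\phi\dot\psi$, so $\phi$ divides $\dot\phi$. Since $\deg\dot\phi\le P$ and $\dot\phi(0)=0$, we get $\dot\phi=\dot\psi=0$, and then $\alpha_1=0$.

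Now $\dot g_t=\dot\pi(B)u_t^2$ with $\dot\pi_1=0$. In the second equation, $u_{t-1}$ enters only through $\alpha_3u_{t-1}-k_2u_{t-1}^2$. Thus $\alpha_3=k_2=0$, and $\dot\pi(B)u_t^2$ is constant. A first nonzero coefficient of $\dot\pi$ would give this quantity a positive conditional variance. So $\dot\pi=0$ and $\alpha_2=0$. The same divisibility argument, applied to $\tau/\kappa$ and $\nu$, gives $s=0$.

If the second claim failed, a violating subsequence with unit vectors $(\alpha,s)$ would contradict the first claim in its limit model. The variances converge by (A.1). ∎

**Lemma A.2.** *We have $\tilde\theta-\theta_0=O_p(T^{-1/2})$, $\sum_i\Delta_i^2=O_p(N/T)$, and $\max_i\Delta_i=O_p(T^{2/m-1/2})$.*

*Proof.* The first claim follows the argument of Francq and Zakoïan (2004). Pass to a limit model for unit 1. The summand of the criterion and its first two derivatives are bounded by $C(|u_{1t}|+Y_{1t})^4$, which is uniformly integrable. By the coupling and the ergodic theorem, the criterion and its Hessian converge uniformly, in probability, to their expectations in the limit model.

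The limit criterion exceeds its value at the truth by
$${\rm E}\Big\{\frac{(e_t-u_t)^2}{\kappa g_t}+\log\frac{\kappa g_t}{h_t}+\frac{h_t}{\kappa g_t}-1\Big\}.$$
This vanishes only if $e_t=u_t$ and $\kappa g_t=h_t$. These identities determine $\beta$, $\phi/\psi$ and $\tau/\nu$, and hence all parameters by coprimality. So the estimator is consistent.

At the truth, the limit Hessian is ${\rm E}(\nabla\log h_t\,\nabla\log h_t'+2\nabla e_t\nabla e_t'/h_t)$, where $h_t=\kappa g_t$ and $\nabla$ is the gradient in $(a,\gamma,\theta)$. A null direction $(\dot a,\dot\gamma,s,\dot\kappa)$ would give $D_t\alpha+G_ts=(0,-\dot\kappa)'$ with $\alpha=(\dot a,\kappa\dot\gamma,-2\kappa\dot a)'$. Lemma A.1 shows that this direction is zero. The score at the truth averages $L_2$-bounded martingale differences, so a Taylor expansion gives the rate.

Next, $u_{it}^2-{\rm E}u_{it}^2=[\nu_0(B)/\{\nu_0(B)-\tau_0(B)\}](u_{it}^2-h_{it})$ is a summable filter of martingale differences. Burkholder's inequality gives
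$$\|\mathbb A_0u_{it}\|_m+\|\mathbb A_0u_{it}^2-{\rm E}u_{it}^2\|_{m/2}\le CT^{-1/2}.$$
Also, $\gamma_i=\{\kappa_0^{-1}-\pi_{\vartheta_0}(1)\}{\rm E}u_{it}^2$. On the event $|\tilde\theta-\theta_0|\le MT^{-1/2}$, it follows that
$$\Delta_i\le C_M\{|\mathbb A_0u_{it}|+|\mathbb A_0u_{it}|^2+|\mathbb A_0u_{it}^2-{\rm E}u_{it}^2|+T^{-1/2}\mathbb A_0(u_{it}^2+Y_{it}^2)\}.$$
The right side has $L_{m/2}$-norm $O(T^{-1/2})$. Both remaining claims follow, since $m/2>2$ and $N\le CT$. ∎

### A.3 The weight matrix

Let $\xi_t^\circ=(I_N\otimes\Lambda_0)\xi_t$ and $\Sigma_0={\rm Var}(\xi_t^\circ)$. Then $\xi_t^\circ$ satisfies Condition 1, $\Sigma_0\ge cI$, and $\iota'\Sigma_0^{-1}\iota=N_*/\kappa_0^2$. Write $W_{[i]}$ for the $i$th diagonal $2\times2$ block of $W$.

**Lemma A.3.** *There is $M_T=O_p(1)$ such that*
$$\Sigma_0\le M_TW^{-1},\qquad W_{[i]}\ge I_2/M_T\ \text{ for all } i,\qquad \iota'W\iota\ge N_*/M_T .$$

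*Proof.* Chebyshev's inequality, a union bound and $N\le CT$ give $\max_i\mathbb A_0\epsilon_{it}^4=O_p(1)$. Put $q_t=\rho_t(\eta^{(0)})-\xi_t^\circ$. By (2.2) and (A.1)–(A.3), with probability tending to one,
$$|q_{it}|\le C(1+\epsilon_{it}^2)(|\tilde\theta-\theta_0|Y_{it}+\Delta_i),\qquad |\rho_{it}(\eta^{(0)})|\le C(1+\epsilon_{it}^2).$$
Lemma A.2 then yields $\mathbb A_0|q_t|^2=O_p(1)$. The second claim follows from $W_{[i]}\ge\{(W^{-1})_{[i]}\}^{-1}$.

For the first claim we use the small-ball method of Koltchinskii and Mendelson (2015). By Condition 1, there is a constant $A$ such that $f(z)=\min(z^2,A^2)$ satisfies ${\rm E}f(b'\xi_t^\circ)\ge1/2$ whenever $b'\Sigma_0b=1$. For $0<\omega<1/2$, let $\mathcal B=\{b:b'\Sigma_0b=1,\ |b|\le\omega\}$. Symmetrization and contraction give
$${\rm E}\sup_{b\in\mathcal B}|(\mathbb A_0-{\rm E})f(b'\xi_t^\circ)|\le8A\omega\,({\rm E}|\xi_t^\circ|^2/n_0)^{1/2}\le C\omega .$$
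So, with probability at least $1-4C\omega$, we have $\mathbb A_0(b'\xi_t^\circ)^2\ge1/4$ on $\mathcal B$. Every other $b$ with $b'\Sigma_0b=1$ has $|b|^2>\omega^2$. On this event, therefore, $\omega^2\Sigma_0\le I+\mathbb A_0\xi_t^\circ\xi_t^{\circ\prime}$. As $\omega$ is arbitrary, the first claim follows from
$$\mathbb A_0(b'\xi_t^\circ)^2\le2\mathbb A_0\{b'\rho_t(\eta^{(0)})\}^2+2|b|^2\mathbb A_0|q_t|^2 .$$

Finally, take $b=\Sigma_0^{-1}\iota$. Then
$$b'W^{-1}b\le|b|^2(1+2\mathbb A_0|q_t|^2)+2\mathbb A_0(b'\xi_t^\circ)^2=O_p(b'\Sigma_0b).$$
The third claim follows from $\iota'W\iota\ge(\iota'b)^2/(b'W^{-1}b)$ and $\iota'b=b'\Sigma_0b=N_*/\kappa_0^2$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.1

The $O_p$ bounds of Lemmas A.2–A.3 hold with a fixed constant on an event that is determined by block 0 and has probability arbitrarily close to one. We condition on any sequence of outcomes of block 0 in this event. It suffices to prove the results conditionally, with $c$ and $C$ depending on that constant. The starting values, $W$ and $\eta_0$ are now nonrandom.

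Let $\delta_T=T^{-1/2}\log^2T$, $S={\rm diag}(I_{3N},S_\theta)$, and
$$\bar X_t=X_tS^{-1},\qquad \bar J_t=[D_t(\vartheta_0),\,-\partial r_t(\vartheta_0),\,\iota]S^{-1},$$
$$Z_t=\bar X_t'W\bar X_t,\qquad Z_t^\circ=\bar X_t'W\bar J_t,\qquad H={\rm E}Z_t,\qquad z_t=\bar X_t'W\rho_t(\eta_0).$$
We have $W\le I$, and $\iota'W\iota\le CN_*$ by Lemma A.3. Together with (A.1) and (A.3), this gives
$${\rm E}\|W^{1/2}\bar X_t\|^4+{\rm E}\|W^{1/2}\bar J_t\|^4\le C.\tag{A.4}$$

**Lemma A.4.** *For large $T$:*

*(i) $cI\le H\le CI$.*

*(ii) $\|\mathbb A_jZ_t-H\|+\|\mathbb A_jZ_t^\circ-H\|=O_p(\delta_T)$ for $j=1,2,3$.*

*(iii) $z_t$ is a martingale difference, and $c|b|\le\|b'z_t\|_2\le\|b'z_t\|_4\le C|b|$ for all $b$.*

*Proof.* (i) The upper bound follows from (A.4). For the lower bound, we first extend Condition 2. Let $F_i$ be a square-integrable function of the inputs of unit $i$. Reveal the independent vectors $\dots,x_t,\epsilon_t,x_{t+1},\dots$ one at a time. Given the past, the martingale increment of $F_i$ depends only on the $i$th component of the new vector. Apply the variance inequality to each increment and sum. This gives ${\rm Var}(\sum_iF_i)\ge c\sum_i{\rm Var}(F_i)$.

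For $b=(\alpha',s',k)'$, write $\bar X_tb=V_t+k\iota/\sqrt{N_*}$, where $V_{it}=D_{it}\alpha_i+G_{it}s/\sqrt N$. By the last inequality, ${\rm Var}(V_t)$ is at least $c$ times its block diagonal part. Lemmas A.1 and A.3 give
$$b'Hb\ge{\rm tr}\{W{\rm Var}(V_t)\}\ge c\sum_i{\rm tr}\{W_{[i]}{\rm Var}(V_{it})\}\ge c(|\alpha|^2+|s|^2).$$
Moreover, $ck^2\le k^2\iota'W\iota/N_*\le2b'Hb+2{\rm E}|V_t|^2\le Cb'Hb$.

(ii) We have ${\rm E}\{r_t(\vartheta_0)\mid\mathcal F_{t-1}\}=\kappa_0\iota+D_t(\vartheta_0)\alpha_0$. Differentiating $r_{it}$ therefore gives
$${\rm E}\{-\partial r_{it}(\vartheta_0)\mid\mathcal F_{t-1}\}=G_{it}(\theta_0)+O(\Delta_iY_{it}).$$
By (A.1) and Lemma A.2, $\|\{{\rm E}(\bar J_t\mid\mathcal F_{t-1})-\bar X_t\}b\|_2\le C|b|/\sqrt T$ for all $b$. Hence $\|{\rm E}Z_t^\circ-H\|\le C/\sqrt T$.

For the fluctuations, pass to the $\ell$-dependent versions and split each average into $\ell+1$ averages of independent terms. The leading $3N\times3N$ blocks of $Z_t$ and $Z_t^\circ$ have norm at most $C$. The matrix Hoeffding inequality (Tropp, 2012) implies that an average of $n$ independent centered $k\times k$ matrices of norm at most one has expected norm at most $C\sqrt{\log(2k)/n}$. These blocks thus fluctuate by $O_p(\sqrt{\ell\log T/T})$. The other rows and columns are fixed in number and bounded in $L_2$ by (A.4). They fluctuate by $O_p(\sqrt{\ell/T})$.

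(iii) Put $w_t=W\bar X_tb$, which is $\mathcal F_{t-1}$-measurable. By (2.2),
$$b'z_t=w_t'\xi_t^\circ+\sum_iw_{it}'(\Lambda_{it}-\Lambda_0)\xi_{it}.$$
This has conditional mean zero. By (A.2), the last sum has conditional $L_4$-norm at most $C\sum_i|w_{it}|\Delta_i\le C|w_t|$. By Condition 1, the first term has conditional $L_4$-norm at most $C(w_t'\Sigma_0w_t)^{1/2}$. Both bounds are at most $C|W^{1/2}\bar X_tb|$, so (A.4) gives the upper bound.

Let $\sigma_t^2$ be the conditional variance of $b'z_t$. Since $\Sigma\ge cI$ and $\Lambda_{it}\to\Lambda_0$ uniformly, $\sigma_t\ge c|w_t|$. The last display then gives $(w_t'\Sigma_0w_t)^{1/2}\le\sigma_t+C|w_t|\le C\sigma_t$. Consequently,
$$c|b|^2\le b'Hb={\rm E}\,w_t'\bar X_tb\le({\rm E}\,w_t'\Sigma_0w_t)^{1/2}({\rm E}\,b'\bar X_t'\Sigma_0^{-1}\bar X_tb)^{1/2}\le C\|b'z_t\|_2\,|b|.$$
The last step uses $\Sigma_0\ge cI$ and $\iota'\Sigma_0^{-1}\iota=N_*/\kappa_0^2$. ∎

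**Proof of Theorem 4.1.** Put $\zeta^{(k)}=S(\eta^{(k)}-\eta_0)$, $\bar H=\mathbb A_1Z_t$ and $U_j=\mathbb A_jz_t$. Lemma A.4(iii) gives ${\rm Var}(U_j)\le(C/T)I$. So $|U_j|=O_p(\sqrt{N/T})$, and
$$b'U_j=O_p(|b|/\sqrt T)\quad\text{whenever $b$ is independent of block $j$.}\tag{A.5}$$

*Step 1: linearization.* Write $\rho_t(\eta)=\rho_t(\eta_0)-\bar J_tS(\eta-\eta_0)+{\rm rem}_t(\eta)$. The remainder is the second-order Taylor remainder of $r_t$, minus $\{D_t(\vartheta)-D_t(\vartheta_0)\}\alpha$. If $\vartheta-\vartheta_0=O_p(\delta_T)$, then (A.3) applies to all $i,t$ with probability tending to one. In that case,
$$|{\rm rem}_{it}(\eta)|\le C(1+\epsilon_{it}^2)Y_{it}^2|\vartheta-\vartheta_0|^2+CY_{it}|\vartheta-\vartheta_0||\alpha_i|.$$
If $\eta$ is also independent of block $j$, it follows that
$$\{\mathbb A_j|{\rm rem}_t(\eta)|^2\}^{1/2}=O_p\big(\sqrt N|\vartheta-\vartheta_0|^2+|\vartheta-\vartheta_0||\alpha|\big).\tag{A.6}$$
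The recursion (2.3) becomes
$$\zeta^{(k)}=\bar H^{-1}U_{k+1}+(I-\bar H^{-1}\mathbb A_{k+1}Z_t^\circ)\zeta^{(k-1)}+\bar H^{-1}\mathbb A_{k+1}\bar X_t'W\,{\rm rem}_t(\eta^{(k-1)}).\tag{A.7}$$
By Lemma A.4, both $\bar H^{-1}-H^{-1}$ and $I-\bar H^{-1}\mathbb A_{k+1}Z_t^\circ$ have norm $O_p(\delta_T)$. By (A.4) and the Cauchy–Schwarz inequality, the last term of (A.7) has the order given in (A.6).

*Step 2: the first update.* Here $|\zeta^{(0)}|\le C\sqrt{N/T}\le C$, and (A.6) is $O_p(\sqrt N/T)$. Thus, in Euclidean norm,
$$\zeta^{(1)}=H^{-1}U_2+O_p(\delta_T).\tag{A.8}$$
As $\vartheta$ has fixed dimension, (A.5) gives $|\vartheta^{(1)}-\vartheta_0|=O_p(\delta_T/\sqrt N)$. Also, $|\alpha^{(1)}|=O_p(\sqrt N\delta_T)$. Hence (A.6) is $O_p(\delta_T^2)$ for $\eta^{(1)}$ on block 3.

*Step 3: the second update.* Let $b$ be any nonrandom sequence of unit vectors. The vector $(\bar H^{-1}-H^{-1})b$ is independent of block 3. The vector $(I-\bar H^{-1}\mathbb A_3Z_t^\circ)'b$ is independent of block 2. Both have norm $O_p(\delta_T)$. By (A.5), (A.7) and (A.8),
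$$b'\zeta^{(2)}=b'H^{-1}U_3+O_p(\delta_T^2)=b'H^{-1}U_3+o_p(T^{-1/2}).$$

The martingale differences $b'H^{-1}z_t$ have variance in $[c,C]$ and bounded fourth moments. The $\ell$-dependent approximation shows that their sample second moment differs from their variance by $o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) yields
$$\sqrt{n_3}\,b'\zeta^{(2)}/\|b'H^{-1}z_t\|_2\stackrel{d}{\longrightarrow}N(0,1).\tag{A.9}$$

*Step 4: the variance estimator.* We have
$$b'\bar H^{-1}\bar X_t'W\rho_t(\eta^{(1)})-b'H^{-1}z_t
=b'(\bar H^{-1}-H^{-1})z_t-b'\bar H^{-1}Z_t^\circ\zeta^{(1)}+b'\bar H^{-1}\bar X_t'W\,{\rm rem}_t(\eta^{(1)}).$$
Consider the mean squares over block 3 of the three terms on the right.

- The first is $O_p(\delta_T^2)$, by Lemma A.4(iii) applied conditionally on block 1.
- The second is $O_p(\delta_T^2)$. This follows from (A.8), ${\rm E}\|Z_t^\circ\|^2\le C$, ${\rm Var}(U_2)\le(C/T)I$, and the independence of $U_2$ from blocks 1 and 3.
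- The third is at most $\|\bar H^{-1}\|^2n_3(\mathbb A_3\|W^{1/2}\bar X_t\|^2)(\mathbb A_3|{\rm rem}_t|^2)=O_p(T\delta_T^4)$.

All three are $o_p(1)$. Let $\Omega$ be the $\theta$-block of ${\rm Var}(H^{-1}z_t)$. Then $cI\le\Omega\le CI$, and we have shown that $n_3S_\theta\hat\Omega S_\theta-\Omega\to0$ in probability. The Cholesky factor of $n_3S_\theta\hat\Omega S_\theta$ is $\sqrt{n_3}S_\theta\hat\Omega^{1/2}$. All claims now follow from (A.9) and the Cramér–Wold device. ∎

**Proof of Corollary 4.1.** The coordinates of $\vartheta$ are covered by (A.9) and Step 4. Each other target is a polynomial $f(\theta)$ with $\partial f/\partial\kappa\ge c$. Since $N_*\le CN$, the norm $|S_\theta^{-1}\nabla f(\theta_0)|$ has exact order $N_*^{-1/2}$. The Taylor remainder and the effect of estimating $\nabla f$ on the standard error are both $O_p\{(N_*T)^{-1}\}$, which is negligible. Apply (A.9) with the $\theta$-part of $b$ proportional to $S_\theta^{-1}\nabla f(\theta_0)$ and the rest of $b$ zero. ∎

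### A.5 Proof of Theorem 4.2

(i) Condition 1 and Hölder's inequality give $\|b'\xi_t\|_2\le C\|b'\xi_t\|_1$. Since ${\rm E}\xi_t=0$, for every constant $k$,
$$|b'\iota|\le\sqrt{N_*}\,\|b'\xi_t\|_2\le C\sqrt{N_*}\,\|b'\xi_t+k\|_1 .$$
Extend the functional $b'\xi_t+k\mapsto b'\iota$ to $L_1$ by the Hahn–Banach theorem. This yields a function $f$ with
$$|f|\le C\sqrt{N_*},\qquad {\rm E}f(\epsilon_t)=0,\qquad {\rm E}f(\epsilon_t)\xi_t=\iota .$$

Let $\delta=c_0/\sqrt{N_*T}$. Let $\epsilon_t^*$ be i.i.d. with density $1+\delta f$ relative to the law of $\epsilon_t$. Each $\epsilon_{it}^*$ has mean zero and variance $1+\delta$. Run (2.1) with $\epsilon_t^*$ in place of $\epsilon_t$, and call the resulting law $\mathsf P'$. This is model (2.1) with innovations $\epsilon_t^*/\sqrt{1+\delta}$, and with $h_{it}$, $\varpi_i$ and all $\tau_l$ multiplied by $1+\delta$. Its parameters are $\vartheta_0$ and $\kappa_0(1+\delta)$.

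The data are the same function of the inputs under both laws. So the $\chi^2$-divergence is at most $(1+C\delta^2N_*)^T-1\le e^{Cc_0^2}-1$. For small $c_0$, the total variation distance is at most $1/2$.

The density ratio is uniformly $1+O(T^{-1/2})$. It therefore changes every absolute moment and every variance by a factor $1+o(1)$, and it shifts the mean of any function by $o(1)$ times its standard deviation. Hence Conditions 1–2 and Assumption 4.2 are preserved.

In the Gaussian case, we may instead take $\epsilon_t^*\sim N(0,R+\delta R\,{\rm diag}(w)R)$ with $w=(R\circ R)^{-1}l_N$. The variances again equal $1+\delta$. The matrix $\delta R^{1/2}{\rm diag}(w)R^{1/2}$ has squared Frobenius norm $\delta^2w'(R\circ R)w=2c_0^2/T$. So the eigenvalue bound is preserved, and the total Kullback–Leibler divergence is at most $Cc_0^2$. Pinsker's inequality applies.

(ii) Reveal the initial values, which can only increase the divergence. Run the recursions of both models on a path drawn from $\mathsf P$. Let $f_{it}$ be the difference of the two conditional means, and let $h_{it},h_{it}'\ge c$ be the two conditional variances. The differences solve stable linear recursions, so
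$$\|f_{it}\|_4+\|h_{it}-h_{it}'\|_2\le Cc_0/\sqrt{NT}.$$

For Gaussian innovations, put $k_i=\sqrt{h_{it}/h_{it}'}-1$ and $b_i=f_{it}/\sqrt{h_{it}'}$. Twice the conditional Kullback–Leibler divergence at date $t$ is
$$k'(R^{-1}\circ R)k+2\sum_i\{k_i-\log(1+k_i)\}+b'R^{-1}b .$$
Schur's product theorem gives $\|R^{-1}\circ R\|\le\|R^{-1}\|\le C$. Also,
$$k_i-\log(1+k_i)\le k_i^2/(1+k_i)\le C(h_{it}-h_{it}')^2.$$
The conditional divergence is thus at most $C\sum_i\{(h_{it}-h_{it}')^2+f_{it}^2\}$. Taking expectations and summing over $t$ gives $Cc_0^2$.

For Student innovations, also reveal the common scale $\sigma_t$ defined in Section A.6. This only multiplies $b'R^{-1}b$ by $\sigma_t^{-2}$, which is integrable and independent of the past. Pinsker's inequality completes the bound. The assumptions are preserved because the parameter change tends to zero. ∎

### A.6 Proof of Proposition 3.1

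(i) The variable $b'\xi_t$ is a Gaussian polynomial of degree two, so hypercontractivity gives Condition 1 with $C=3$. For Condition 2 we use a known Hermite argument (see Guo and Zhang, 2022). Let $f_{(k)}\in\mathbb R^N$ collect the $k$th normalized Hermite coefficients of $f_1,\dots,f_N$. Then
$${\rm Var}\Big\{\sum_if_i(\epsilon_{it})\Big\}=\sum_{k\ge1}f_{(k)}'R^{\circ k}f_{(k)},$$
and $R^{\circ k}\ge cI$ by Schur's product theorem. After reordering, $\Sigma={\rm diag}(R,\,2R\circ R)$, which gives $N_*$.

(ii) Write $\epsilon_t=\sigma_tZ$, with $Z\sim N(0,R)$ independent of $\sigma_t^2\sim(\upsilon-2)/\chi^2_\upsilon$. Then $b'\xi_t$ is a sum of three uncorrelated terms: $\sigma_t$ times a linear form in $Z$, $\sigma_t^2$ times a centered quadratic form in $Z$, and a multiple of $\sigma_t^2-1$. Each has bounded kurtosis because ${\rm E}\sigma_t^8<\infty$. This proves Condition 1.

Conditioning on $\sigma_t$ and using (i) gives
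$${\rm Var}\Big(\sum_if_i\Big)\ge c\sum_i{\rm E}\,{\rm Var}(f_i\mid\sigma_t)\ge c(1-r^2)\sum_i{\rm Var}(f_i),$$
where $r$ is the maximal correlation of $\sigma_t$ and $\epsilon_{1t}$, which depends only on $\upsilon$.

To see that $r<1$, consider the reversible Gibbs chain $\epsilon\to\sigma\to\epsilon'$ for this pair. Its operator norm on centered $L_2$ functions is $r^2$. It has a positive continuous transition density and the drift ${\rm E}(\epsilon'^2\mid\epsilon)=(\upsilon-2+\epsilon^2)/(\upsilon-1)$, so it is geometrically ergodic. A reversible geometrically ergodic chain has norm less than one on centered $L_2$ functions (Roberts and Rosenthal, 1997). This proves Condition 2.

Finally, levels and squares are uncorrelated. The covariance matrix of the squares is $2{\rm E}(\sigma_t^4)R\circ R+({\rm E}\sigma_t^4-1)l_Nl_N'$, where ${\rm E}\sigma_t^4=(\upsilon-2)/(\upsilon-4)$. The Sherman–Morrison formula gives $N_*$. ∎
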